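# Hierarchical reinforced urn processes of unbounded depth: periodic collapse and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hierarchical reinforced urn process in which every finite past has its own urn, whose oracle is the urn of the same past without its oldest color. Urns at depth $k$ have concentration $\alpha_k\ge0$ and discount $d_k$. We prove that, if $\sup_k d_k<1$ and $\alpha_k=o(k/\log^2k)$, then for every color distribution the process is almost surely eventually periodic. In particular it shows only finitely many colors. This covers the sequence memoizer with discounts bounded away from one. Without these two conditions, we show that the probability that the directing measures charge eventually periodic sequences equals a fixation probability along a single branch of the hierarchy. For Hoppe urns with $\alpha_k$ proportional to $(k+1)^\beta$ and a non-degenerate color distribution, eventual periodicity is almost sure if $\beta<1$ and fails with positive probability if $\beta>1$.

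**Keywords:** Reinforced urn processes; Hoppe's urn; Hierarchical Pitman–Yor process; Sequence memoizer; Bayesian nonparametrics

## 1. Introduction

In this paper we ask what a hierarchical reinforced urn process generates when no bound is placed on its memory. We allow infinitely many colors, unknown in advance.

Reinforced urn processes (Muliere et al., 2000) specify a prior through a predictive scheme. Fortini and Petrone (2012) extended them to unknown state spaces, using Hoppe urns that share an oracle urn. They proved that the resulting process is a mixture of recurrent Markov chains, and identified it with a colored version of the urn behind the infinite hidden Markov model (Beal et al., 2002; Teh et al., 2006). Related constructions and characterizations are given by Bacallado et al. (2013) and Fortini and Petrone (2017). In this literature the theorem of Diaconis and Freedman (1980) tells us which long-run beliefs an urn scheme expresses.

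The oracle may in turn have an oracle. A finite hierarchy gives Markov chains of higher order (Teh, 2006). An unbounded hierarchy gives the *sequence memoizer* (Wood et al., 2009, 2011; Gasthaus, 2020), which was designed to capture long-range dependence and power laws in language and is used in data compression (Gasthaus et al., 2010). Here the state is the whole past, so no state recurs and the theorem of Diaconis and Freedman does not apply. To our knowledge, the long-run behavior of this process has not been determined.

Our first result is that the process collapses. If the discounts stay away from one and the concentrations are $o(k/\log^2k)$, then almost surely it ends by repeating one finite word forever (Theorem 1). Thus, with a diffuse color distribution, every finite hierarchy discovers infinitely many colors, while the unbounded one discovers finitely many. It is classical that iterated random measures can degenerate along one fixed branch (see Pitman, 1999, for the associated coalescents). That fact is not enough here, because the process chooses its own branches and could keep selecting exceptional ones.

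Our second result holds for all parameter values. Call a periodic sequence a *trap* if the directing measures can sustain it forever. We show that the probability that a trap exists is exactly the probability that one fixed branch settles on a color (Theorem 2). The proof uses a martingale of determinants. For Hoppe urns with a non-degenerate color distribution, the two theorems place a phase transition at linear growth of $\alpha_k$, up to logarithmic factors. We do not decide whether periodicity is almost sure inside that logarithmic window.

Section 2 recalls the urn schemes, and Section 3 defines the process of unbounded depth. The two theorems are proved in Sections 4 and 5. Section 6 contains final remarks.

## 2. Brief review of hierarchical urn schemes

Fix $0\le d<1$ and $\alpha\ge0$ with $\alpha+d>0$. A $(d,\alpha)$ *urn* answers successive requests with colors and arranges its answers in groups. It passes its first request to an *oracle*, and the oracle's answer starts the first group. Suppose it has answered $m$ requests, in groups of sizes $m_1,\dots,m_t$. The next request joins group $i$, and receives its color, with probability $(m_i-d)/(\alpha+m)$. Otherwise it is passed to the oracle and starts a new group. For $d=0$ this is the urn of Hoppe (1984) with $\alpha$ black balls, in its colored form.

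If the oracle gives independent draws from $q$, the answers are conditionally i.i.d. from a Pitman–Yor measure $G\sim PY(d,\alpha,q)$ (Pitman, 1996). That is,
$$G=\sum_{i\ge1}W_i\prod_{j<i}(1-W_j)\,\delta_{\zeta_i},$$
where $W_i\sim\mathrm{Beta}(1-d,\alpha+id)$ and $\zeta_i\sim q$ are all independent. Each request samples an index $i$ with these weights, and requests with equal indices form a group. Two given requests are in the same group with probability
$$\varepsilon=\frac{1-d}{1+\alpha}.$$
Since $EW_i\ge\varepsilon/i$, the expected mass of $G$ outside its $b$ largest atoms is at most
$$\prod_{i\le b}(1-\varepsilon/i)\le b^{-\varepsilon}.\tag{1}$$

The hierarchical process of Fortini and Petrone (2012) has one Hoppe urn for each color and a common Hoppe urn as their oracle. Each observation is requested from the urn of the previous one.

We need three elementary bounds on the number $K(m)$ of groups after $m\ge1$ requests.

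**Lemma 1.**

(a) $EK(m)-1\le(1-\varepsilon)(m-1)$.

(b) *If $d\le\delta$ and $1/2\le\delta<1$, then $E[K(m)^s]\le\big(e(2\alpha+s)m^\delta\big)^s$ for every integer $s\ge1$.*

(c) *If $d=0$, then $EK(m)-1\le\alpha\log\big(1+(m-1)/\alpha\big)$.*

**Proof.** (a) $K(m)-1$ is at most the number of requests outside the first group.

(b) Put $Z_m=K(m)+2\alpha$ and $(z)_s=z(z+1)\cdots(z+s-1)$. Request $m+1$ starts a group with conditional probability at most $\delta Z_m/m$, and $(z+1)_s-(z)_s=s(z)_s/z$. Hence $E(Z_{m+1})_s\le(1+s\delta/m)E(Z_m)_s$. Iterating gives $E(Z_m)_s\le(2\alpha+s)^se^{s\delta(1+\log m)}$.

(c) Compare $\sum_{i=1}^{m-1}\alpha/(\alpha+i)$ with an integral. □

## 3. Generalization: urns of unbounded depth

### 3.1. The process and its directing measures

Let $q$ be any distribution on $\mathbb R$. For $k\ge0$, let $(d_k,\alpha_k)$ be parameters as in Section 2, and put $\varepsilon_k=(1-d_k)/(1+\alpha_k)$. Words are written with their oldest letter first. We write $|u|$ for the length, or *depth*, of $u$, and $u^-$ for $u$ without its first letter.

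To each word $u$ of colors we associate a $(d_{|u|},\alpha_{|u|})$ urn $U_u$, whose oracle is $U_{u^-}$. The urn of the empty word $\emptyset$ has oracle $q$. At step $t\ge1$, the color $X_t$ is requested from the urn of $X_{1:t-1}=X_1\cdots X_{t-1}$. The original sequence memoizer is the case $\alpha_k\equiv0$.

The directing measures are
$$G_\emptyset\sim PY(d_0,\alpha_0,q),\qquad G_u\mid\mathcal G_{|u|-1}\sim PY(d_{|u|},\alpha_{|u|},G_{u^-}),$$
where $\mathcal G_j=\sigma(G_u:|u|\le j)$, and the measures of depth $j+1$ are independent given $\mathcal G_j$. All of them are carried by the atoms of $G_\emptyset$. We rename these atoms $1,2,\dots$ in decreasing order of mass, so that words are finite sequences of positive integers.

The urns and the measures can be built together. Give each $u$ independent stick-breaking weights. Give each index of $u\ne\emptyset$ a pointer to an index of $u^-$, drawn independently from the weights of $u^-$, and color the indices of $\emptyset$ from $q$. At step $t$, sample an index of $X_{1:t-1}$ and follow the pointers to a color. An urn passes a request to its oracle exactly when the index is new to it. This construction has the following properties, in which $K_j$ denotes the group-counting process of a $(d_j,\alpha_j)$ urn.

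- **(P1)** Given all the measures and $X_{1:t-1}$, the law of $X_t$ is $G_{X_{1:t-1}}$.
- **(P2)** Given $\mathcal G_j$ and the history up to a request to an urn $U_u$ of depth $j$, the answer has law $G_u$. Thus the answers of a fixed urn $U_u$, continued by further draws if necessary, are i.i.d. from $G_u$ given $\mathcal G_j$. Its group counts are distributed as $K_j$.
- **(P3)** Each step causes at most one request at each depth. For every suffix $u$ of $X_{1:t-1}$, the urn $U_u$ has given the answer $X_t$ at step $t$ or earlier.
- **(P4)** Let $u$ be a suffix of $v$, with $|u|=j<k=|v|$. Given $\mathcal G_j$, a sample of size $m$ from $G_v$ consists of repetitions of $R$ independent draws from $G_u$, where
$$R=K_{j+1}(K_{j+2}(\cdots K_k(m)\cdots)).$$
The $K_i$ are independent of one another, of these draws and of $\mathcal G_j$. The same holds unconditionally for $j=-1$, with $q$ in place of $G_u$.

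Property (P4) is the urn description of Section 2, applied once at each depth.

### 3.2. A counting lemma

Both theorems use the following bound. Its proof borrows the pointers to earlier occurrences used by Ziv and Lempel (1977).

Let $B=\{1,\dots,b\}$ and $r\ge1$, and fix a word $y$ over $B$ with $|y|\ge r$. For $w\in B^N$, let $u_j$ be the $r$ letters preceding $w_j$ in $yw$. Call position $j$ *fresh* if $u_j\notin\{u_1,\dots,u_{j-1}\}$.

**Lemma 2.** *If $Q(u,\cdot)$ is a subprobability on $B$ for each $u\in B^r$, then*
$$\sum_{w\in B^N}\ \prod_{j\text{ fresh}}Q(u_j,w_j)\le(bN^2)^{\lceil N/r\rceil}.$$

**Proof.** Divide the positions into $\lceil N/r\rceil$ consecutive blocks of length at most $r$. In each block containing a non-fresh position, record the last such position $j$, a position $i<j$ with $u_i=u_j$, and the letter $w_j$. Counting the empty record, there are at most $bN^2$ possibilities per block.

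Fix all the records. A letter $w_s$ that precedes the recorded position $j$ in its block lies inside $u_j$. It therefore equals the letter $j-i$ places earlier in $yw$. The letter $w_j$ is recorded. Call all remaining positions *free*; they are fresh.

Discard the factors at positions that are not free. Each letter is now either determined by earlier letters or weighted by a subprobability depending on earlier letters. Summing from the last letter to the first gives at most one. □

## 4. Periodic collapse

Throughout this section we assume
$$\sup_kd_k<1,\qquad \alpha_k=o(k/\log^2k).\tag{2}$$
Fix $\delta\in[1/2,1)$ with $d_k\le\delta$ for all $k$, and put $\Theta_m=1+\max_{k\le m}\alpha_k=o(m/\log^2m)$. We examine the first $n$ steps, for large $n$, and write $L=\log n$. Constants depend only on the parameter sequences.

### 4.1. Unknown colors

A single Pitman–Yor urn with positive discount and diffuse oracle produces polynomially many colors. We first show that the unbounded hierarchy produces far fewer.

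**Proposition 1.** *Under (2), there is a constant $C_0$ such that*
$$P\Big(\max_{t\le n}X_t>\lceil L^{C_0}\rceil\Big)=O(L^{-2}).$$

**Proof.** Choose an integer $r\ge2$ with $\delta/(1-\delta^r)<1$. Put
$$J=\lceil L\rceil,\quad s=\lceil L^3\rceil,\quad\lambda=e^2(2\Theta_J+s)=O(L^3),\quad\kappa_j=\delta^{\min(j+1,r)}.$$
By Lemma 1(b) and Markov's inequality, for $j\le J$,
$$P\big(K_j(m)>\lambda m^\delta\text{ for some }m\le n\big)\le ne^{-s}.\tag{3}$$

Let $m_v$, $t_v$ and $c_v$ be the numbers of requests, groups and distinct colors in $U_v$ after $n$ steps. Fix $v$ of depth $j\le J$. By (P2) and (P4), the number of colors among its first $m$ answers is bounded by a composition of $\min(j+1,r)$ group-counting processes, evaluated at $m$. Hence (3) gives
$$t_v\le\lambda m_v^\delta,\qquad c_v\le\lambda^rm_v^{\kappa_j},\tag{4}$$
except with probability at most $(r+1)ne^{-s}$.

By (1), the first $n$ answers of $U_\emptyset$ are all at most $\lceil n^{2/\varepsilon_0}\rceil$, except with probability at most $1/n$. There are $e^{O(L^2)}$ words of depth at most $J$ in these letters. So, with probability $1-O(1/n)$, the bounds (4) hold for every urn of depth at most $J$ that has been used. We work on this event.

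Let $V_j$ be the number of urns of depth $j$ that have been used, and $M_j$ the total number of requests they have received. For $j\le J$ we have $1\le V_j\le M_j\le n$. Put $x_j=\log(M_j/V_j)\in[0,L]$.

By (P3), the word of a used urn of depth $j+1$ has the form $va$, where $a$ is a color in $U_v$. By (4) and concavity,
$$V_{j+1}\le\sum_{|v|=j}c_v\le\lambda^rV_je^{\kappa_jx_j}.$$
Apart from the direct request at step $j+1$, every request at depth $j$ comes from a new group at depth $j+1$. Thus
$$M_j\le1+\sum_{|v|=j+1}t_v\le2\lambda V_{j+1}e^{\delta x_{j+1}}.$$
Combining these inequalities,
$$(1-\kappa_j)x_j\le\delta x_{j+1}+\log(2\lambda^{r+1}),\qquad 0\le j<J.\tag{5}$$

For $j\ge r-1$, the ratio $\delta/(1-\kappa_j)$ is a constant less than one. Iterating (5) from $x_J\le L$ gives $x_{r-1}=O(\log L)$. The remaining $r-1$ steps give $x_0=O(\log L)$. As $V_0=1$, we obtain $M_0\le L^{C_1}$ for a constant $C_1$.

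Therefore $X_1,\dots,X_n$ are among the first $L^{C_1}$ answers of $U_\emptyset$. By (1), the probability that one of these answers exceeds $b$ is at most $L^{C_1}b^{-\varepsilon_0}$. Take $C_0=(C_1+2)/\varepsilon_0$. □

### 4.2. The words that can occur

Put $b=\lceil L^{C_0}\rceil$, $B=\{1,\dots,b\}$ and $\tau=n^{-4}$. Let $m_0$ be the least power of two, at least 4, with $5L\delta^{m_0/4}\le1$. Then $m_0\to\infty$ and $m_0=O(\log L)$. Define
$$\eta_m=e\,(2e\Theta_m)^{1/(1-\delta)}\exp\Big(-\frac{(1-\delta)m}{4\Theta_m}\Big).$$
Assumption (2) gives
$$\log(1/\eta_m)/\log^2m\to\infty.\tag{6}$$

**Lemma 3.** *Let $m\ge m_0$ be a power of two, let $|v|=m$, and let $u$ be the suffix of $v$ of depth $m/2$. For large $n$ and every color $a$,*
$$P\big(G_v(a)\ge\tau\mid\mathcal G_{m/2}\big)\le\frac{1+\eta_m}{1-e^{-n}}\,G_u(a),\tag{7}$$
$$P\big(G_v\text{ has two atoms of mass at least }\tau\mid\mathcal G_{m/2}\big)\le2\eta_m.\tag{8}$$

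**Proof.** Take a sample of size $n^5$ from $G_v$, and let $R$ be as in (P4). We follow the expected number $y$ of requests from depth $m$ towards depth $m/2$.

By Lemma 1(b) and Jensen's inequality, each urn replaces $y$ by at most $2e\Theta_my^\delta$. After $m/4$ urns,
$$y\le(2e\Theta_m)^{1/(1-\delta)}(n^5)^{\delta^{m/4}}\le e\,(2e\Theta_m)^{1/(1-\delta)}.$$
By Lemma 1(a), each of the other $m/4$ urns multiplies $y-1$ by at most $\exp(-(1-\delta)/\Theta_m)$. Hence $ER\le1+\eta_m$.

Given $\mathcal G_{m/2}$, the sample therefore contains $a$ with probability at most $(1+\eta_m)G_u(a)$, and contains two different colors with probability at most $\eta_m$. On the other hand, given $G_v$, it misses a specified atom of mass at least $\tau$ with probability at most $e^{-n}$. Both bounds follow. □

**Proposition 2.** *Under (2), there is a constant $C_2$ such that the following holds with probability $1-O(L^{-2})$. There are positive integers $s,p\le T_n:=\exp(C_2\log^2L)$ with*
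$$X_{t+p}=X_t\qquad\text{for }s\le t\le n-p.\tag{9}$$

**Proof.** By (P2), each request to an urn $U_u$ has conditional probability at most $b\tau$ of receiving an answer $a\in B$ with $G_u(a)<\tau$. There are at most $n^2$ requests. By Proposition 1 and (P3), with probability $1-O(L^{-2})$,
$$X_t\in B\ \text{ and }\ G_u(X_t)\ge\tau\quad\text{for all }t\le n\text{ and all suffixes }u\text{ of }X_{1:t-1}.\tag{10}$$

Let $k$ be the power of two in $[L,2L)$. Define $\Lambda_{m_0}=B^{m_0}$ and, for $m=m_0,2m_0,\dots,k/2$,
$$\Lambda_{2m}=\big\{w\in B^{2m}:\ w_{1:m}\in\Lambda_m,\ \ G_{w_{j-m:j-1}}(w_j)\ge\tau\text{ for }m<j\le2m\big\}.$$
The set $\Lambda_m$ is $\mathcal G_{m/2}$-measurable. On the event (10), every string of $m$ consecutive letters of $X_{1:n}$ belongs to $\Lambda_m$.

Condition on $\mathcal G_{m/2}$, fix $y\in\Lambda_m$, and consider an extension of $y$ by $m$ letters. Define fresh positions with $r=m/2$. The conditions in $\Lambda_{2m}$ at fresh positions concern words with distinct suffixes of depth $m/2$, so they are conditionally independent. Ignore the other conditions, apply (7), and sum over the extensions by Lemma 2. This gives
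$$E\big(|\Lambda_{2m}|\mid\mathcal G_{m/2}\big)\le\Big(\frac{1+\eta_m}{1-e^{-n}}\Big)^m(bm^2)^2\,|\Lambda_m|\le2b^2m^4|\Lambda_m|.$$
By (6), the last inequality holds for large $n$, uniformly in $m_0\le m\le k$. Consequently, for a constant $C_3$,
$$E|\Lambda_k|\le b^{m_0}(2b^2k^4)^{\log_2k}\le\exp(C_3\log^2L).$$

Take $C_2=C_3+1$. By Markov's inequality, $|\Lambda_k|+1\le T_n$ with probability $1-O(L^{-2})$.

Since $\Lambda_k$ is $\mathcal G_{k/2}$-measurable, (8) applies to each of its words. The probability that some $w\in\Lambda_k$ has two atoms of $G_w$-mass at least $\tau$ is therefore at most $2\eta_kE|\Lambda_k|$. By (6), this is $O(L^{-2})$.

Outside these exceptional events, $X_{1:n}$ contains at most $|\Lambda_k|$ different strings of length $k$, and none is followed in $X_{1:n}$ by two different letters. Two of the first $|\Lambda_k|+1$ such strings coincide; say they start at $s$ and $s+p$. Their continuations agree letter by letter, which proves (9). □

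### 4.3. The periodicity theorem

Let $\nu$ be the least integer $N$ such that, for some $1\le p\le N$, we have $X_{t+p}=X_t$ for all $t\ge N$. Thus $X$ is eventually periodic exactly when $\nu<\infty$.

**Theorem 1.** *Suppose that $\sup_kd_k<1$ and $\alpha_k=o(k/\log^2k)$. For every color distribution $q$, the process $X$ is almost surely eventually periodic. Moreover, there are $c,C>0$, depending only on the parameter sequences, such that*
$$P(\nu>T)\le C\exp\big(-c\sqrt{\log T}\big),\qquad T\ge1.$$

**Proof.** Let $E_i$ be the event of Proposition 2 for $n=2^i$, so that $P(E_i^c)=O(i^{-2})$. Take $i$ large enough that $T_n\le n/8$ for all $n\ge2^i$. Suppose $E_j$ occurs for every $j\ge i$, and let $(s,p)$ be a pair provided by $E_i$. We show by induction that this pair satisfies (9) for every $n=2^j$ with $j\ge i$.

Suppose it does so for $n$. Let $(s',p')$ be a pair for $2n$, with $s',p'\le n/4$. Given $n/4\le t\le2n-p$, choose $t'\in[n/4,n/2)$ congruent to $t$ modulo $p'$. Then
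$$X_t=X_{t'}=X_{t'+p}=X_{t+p}.$$
The values $s\le t<n/4$ are covered by the induction hypothesis. This completes the induction.

It follows that $P(\nu>T_{2^i})=O(1/i)$. Since $\log T_{2^i}=O(\log^2i)$, both statements follow. □

The hypothesis of Theorem 1 holds whenever the parameters are constant beyond some depth. Almost sure periodicity is also preserved if the parameters are random and satisfy (2) almost surely.

**Corollary 1.** *Assume (2), and condition on any event of positive probability determined by $X_{1:n}$. For diffuse $q$ this may be any pattern of ties among the observations. Then the continuation is almost surely eventually periodic, so it has finitely many colors and its limiting empirical process has entropy rate zero.*

Thus, if a posterior is computed by simulating the infinite future from the predictive rule (see Fortini and Petrone, 2024), the posterior of the entropy rate is a point mass at zero, whatever the data.

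No finite hierarchy with diffuse $q$ collapses in this way. If it showed finitely many colors, one of its deepest urns would receive infinitely many requests. Such an urn passes infinitely many requests to its oracle, because $\sum_m(\alpha+d)/(\alpha+m)=\infty$. By induction $q$ would be sampled infinitely often, a contradiction.

## 5. Traps and the phase transition

We now drop assumption (2).

### 5.1. The probability of a trap

A *branch* is a sequence of words $u_0=\emptyset,u_1,\dots$ with $u_{k+1}^-=u_k$. The measures $\Gamma_k=G_{u_k}$ form a Markov chain whose law does not depend on the branch. We say that the branch *fixes* the color $a$ if
$$\sum_k\big(1-\Gamma_k(a)\big)<\infty.$$
Let $f$ be the probability that a given branch fixes some color. By the Borel–Cantelli lemmas, $f$ is also the probability that conditionally independent draws $\xi_k\sim\Gamma_k$ are eventually constant.

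For a periodic sequence $w=(w_i)_{i\in\mathbb Z}$, let $p(w)$ be its least period and put $w[i,k]=w_{i-k}\cdots w_{i-1}$. We call $w$ a *trap* if, for every $i$, the branch $(w[i,k])_{k\ge0}$ fixes $w_i$. Traps that differ by a shift are counted once. Write $\mathcal G_\infty$ for the $\sigma$-field of all the measures.

**Lemma 4.** *Almost surely, $P(X\text{ is eventually periodic}\mid\mathcal G_\infty)>0$ if and only if there is a trap.*

**Proof.** By (P1), a sequence $x$ has conditional probability $\prod_tG_{x_{1:t-1}}(x_t)$. This is positive exactly when all its factors are positive and
$$\sum_t\big(1-G_{x_{1:t-1}}(x_t)\big)<\infty.\tag{11}$$
If $w$ is a trap, then $x=(w_t)_{t\ge1}$ satisfies (11). Its factors are positive, because a zero mass stays zero along a branch.

For the converse, there are countably many eventually periodic sequences, so we may fix one, say $x$. Let $w$ be the periodic sequence that eventually agrees with $x$, and put $p=p(w)$. Let $s$ be the last index with $x_s\ne w_s$, or $s=0$ if there is none. Fix $i$, and consider the martingale $Y_k=1-G_{w[i,k]}(w_i)$.

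Take $t>s$ with $t\equiv i\pmod p$. The word $x_{1:t-1}$ follows the branch $(w[i,k])_k$ up to depth $t-1-s$, where it ends or leaves the branch. Given the measures on this branch, the corresponding terms of (11) are independent, lie in $[0,1]$, and have means $Y_{t-1-s}$. So (11) almost surely implies $\sum_lY_{k_l}<\infty$ along a progression $k_l=k_0+lp$.

The sum $Y_{k_l+1}+\dots+Y_{k_l+p}$ has conditional mean $pY_{k_l}$, given the branch up to depth $k_l$. An adapted nonnegative series converges almost surely where its series of conditional means converges. Hence $\sum_kY_k<\infty$. As $i$ was arbitrary, $w$ is a trap. □

**Theorem 2.** *For all parameters $(d_k,\alpha_k)$ as in Section 3, every $q$ and every $0\le z<1$,*
$$E\prod_{\text{traps }w}\big(1-z^{p(w)}\big)=1-fz.\tag{12}$$
*A trap exists with probability exactly $f$. In particular, $P(X\text{ is eventually periodic})\le f$.*

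**Proof.** Let $\varphi_k(\mu,a)$ be the probability that a branch fixes $a$, when started from $\Gamma_k=\mu$. Along any fixed branch, $\varphi_k(\Gamma_k,a)$ is a martingale converging to the indicator that $a$ is fixed. Also $\varphi_k(\mu,a)\le\mu(a)$, because $\Gamma_j(a)$ is a nonnegative martingale that tends to one when $a$ is fixed.

Fix $B=\{1,\dots,b\}$, now with $b$ arbitrary. Define a substochastic matrix on $B^k$ by
$$A_k(u,u')=\sum_{a\in B}\varphi_k(G_u,a)\,\mathbf 1\{u'=(ua)^-\},$$
and put $D_k=\det(I-zA_k)$.

We first show that $(D_k)$ is a martingale. Given $\mathcal G_k$, the rows of $A_{k+1}$ are independent. A determinant is linear in each row, so
$$E(D_{k+1}\mid\mathcal G_k)=\det\big(I-zE(A_{k+1}\mid\mathcal G_k)\big).$$
Define a $B^{k+1}\times B^k$ matrix $S$ and a $B^k\times B^{k+1}$ matrix $T$ by
$$S(v,v^-)=1,\qquad T(u,ua)=\varphi_k(G_u,a),$$
with all other entries zero. Then $E(A_{k+1}\mid\mathcal G_k)=ST$ and $A_k=TS$. Since $\det(I-zST)=\det(I-zTS)$, the martingale property follows. The matrix $A_0$ has a single entry, so
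$$ED_k=1-zf_b,\qquad f_b=E\sum_{a\le b}\varphi_0(G_\emptyset,a).\tag{13}$$

We next identify the limit of $D_k$. Extending each $w\in B^N$ periodically, we have
$$-\log D_k=\sum_{N\ge1}\frac{z^N}{N}\operatorname{tr}A_k^N,\qquad\operatorname{tr}A_k^N=\sum_{w\in B^N}\prod_{i=1}^N\varphi_k(G_{w[i,k]},w_i).\tag{14}$$
In particular $0<D_k\le1$. For fixed $N$, as $k\to\infty$, the trace converges almost surely and boundedly to the sum of $p(w)$ over the traps $w$ with letters in $B$ and period dividing $N$.

To control the tail of the series, put $r=\lceil\sqrt N\rceil$. If $k\le r$, then $\operatorname{tr}A_k^N\le b^r$, as $A_k$ is substochastic. If $k>r$, use $\varphi_k(\mu,a)\le\mu(a)$ in (14), and keep only the factors at those $i\in\{1,\dots,N\}$ where $w[i,r]$ appears for the first time. Given $\mathcal G_r$, these factors are independent, with means $G_{w[i,r]}(w_i)$. Apply Lemma 2 for each of the $b^r$ values of $y=w[1,r]$. In both cases,
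$$E\operatorname{tr}A_k^N\le b^r(bN^2)^{\lceil N/r\rceil}=e^{o(N)},$$
uniformly in $k$. Since $z<1$, the series in (14) converges in $L^1$ as $k\to\infty$. Its limit is $-\sum_w\log(1-z^{p(w)})$, summed over the traps with letters in $B$.

Bounded convergence in (13) now gives
$$E\prod_{\text{traps }w\text{ with letters in }B}\big(1-z^{p(w)}\big)=1-zf_b.$$
Letting $b\to\infty$ proves (12). As $z\uparrow1$, the product in (12) decreases to the indicator that there is no trap. That event therefore has probability $1-f$. The last statement follows from Lemma 4. □

### 5.2. Hoppe urns

Theorem 2 reduces the existence of traps to a question about one branch. Let $h(q)$ be the probability that two independent draws from $q$ differ. It equals one for diffuse $q$, and is positive unless $q$ is a point mass.

**Proposition 3.**

(a) *For all parameters, $1-f\ge h(q)\prod_{k\ge0}(1-\varepsilon_k)$.*

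(b) *Suppose that $d_k\equiv0$, that $q$ is not a point mass, and that $\sup_k(1+\alpha_{k+1})/(1+\alpha_k)<\infty$. Then $f=1$ if and only if $\sum_k1/\alpha_k=\infty$.*

**Proof.** (a) By (P4) with a sample of size two,
$$E\Big(1-\sum_a\Gamma_k(a)^2\Big)=h(q)\prod_{j\le k}(1-\varepsilon_j).$$
The integrand is at most one, and it tends to zero when a color is fixed. Let $k\to\infty$.

(b) Necessity follows from (a). For sufficiency put $a_j=1+\alpha_j$, so that $\sum_j1/a_j=\infty$ and $a_{j+1}\le Ca_j$ for some $C$.

Generate $\xi_k,\dots,\xi_{k'}$ by the urns of one branch, with one direct request at each depth from $k$ to $k'$. Let $y_j$ be the expected number of groups at depth $j$, minus one. Then $y_{k'}=0$. The function $a\log(1+y/a)$ is increasing in $a$ and concave in $y$, so Lemma 1(c) gives
$$y_j\le a_j\log\Big(1+\frac{y_{j+1}+\mathbf 1\{j\ge k\}}{a_j}\Big),\qquad j<k'.$$
Choose $M>0$ with $\log(2+CM)\le M$. By downward induction, $y_j\le Ma_j$ for all $j\le k'$.

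There is $c>0$ such that $1/\log(1+x)\ge1/x+c$ for $0<x\le CM$. Hence, for $j<k$ and with $1/0=\infty$,
$$1/y_j\ge1/y_{j+1}+c/a_j.$$
The draws are all equal if there is only one group at depth zero. Therefore
$$P(\xi_k,\dots,\xi_{k'}\text{ are not all equal})\le y_0\le\Big(c\sum_{j<k}1/a_j\Big)^{-1}.$$
Let $k'\to\infty$ and then $k\to\infty$. □

Combining Theorems 1 and 2 with Proposition 3 gives the phase transition.

**Corollary 2.** *Consider Hoppe urns with $\alpha_k=\alpha(k+1)^\beta$, where $\alpha>0$, and suppose that $q$ is not a point mass.*

(a) *If $\beta<1$, then $X$ is almost surely eventually periodic.*

(b) *If $\beta=1$, then almost surely there is a trap, and $P(X\text{ is eventually periodic}\mid\mathcal G_\infty)>0$.*

(c) *If $\beta>1$, then*
$$P(X\text{ is not eventually periodic})\ge h(q)\prod_{k\ge0}\frac{\alpha_k}{1+\alpha_k}>0.$$

### 5.3. Related processes

For a random mapping with i.i.d. images, the probability that every point is led into a prescribed set equals the probability of entering that set in one step (Burtin, 1980). Theorem 2 is an analogue for a hierarchy of dependent random kernels. The invariance of $\det(I-zA)$ when states are replaced by longer words is familiar from zeta functions of shifts (Bowen and Lanford, 1970). Together with linearity in the rows, it is what makes $(D_k)$ a martingale.

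Theorem 1 resembles results on the typical asymptotic periodicity of piecewise contractions (Bruin and Deane, 2009; Nogueira et al., 2014). Appending a letter brings two pasts closer together, and the pasts with an undecided successor play the role of discontinuities. The last step of Proposition 2, from unique successors to periodicity, goes back to Morse and Hedlund (1938).

## 6. Final remarks

The two-level Hoppe urn process is a mixture of recurrent Markov chains. Under (2), its extension to unbounded depth is a mixture of eventually periodic sequences. This is a statement about the infinite future generated by the scheme, and it does not conflict with good one-step predictions on observed text. It does show that the power-law vocabulary growth of a single Pitman–Yor urn is not inherited by the text that such a hierarchy generates.

One question remains open. By Theorem 2, the condition $f=1$ is necessary for almost sure periodicity, and it guarantees that a trap exists. We have proved that the process almost surely falls into a trap only under (2). We conjecture that, for Hoppe urns satisfying the regularity condition of Proposition 3(b), it does so whenever $\sum_k1/\alpha_k=\infty$. This would include the critical case $\beta=1$.
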